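# Minimax Bias with Constant Memory in Robust Online and Distributed Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ networked agents that estimate the mean of a random variable with unknown variance $\sigma^2$ from streams of samples. An adversary who sees all the samples may replace a fraction $\eta$ of them, including the whole stream of some agents. For $\eta\le0.3$, we give a deterministic algorithm whose error at time $t$ is $\sigma\sqrt{2\eta/(1-2\eta)}+O(\sigma\sqrt{\log(1/\delta)/(mt)})$ with probability $1-\delta$. After a start-up period, each agent stores and transmits an absolute constant number of values. For $0.3<\eta<1/2$, the first term is attained within a factor $1+\xi$ with memory logarithmic in $1/\xi$. A second algorithm uses constant memory at all times and attains the first term almost surely in the limit, for every $\eta<1/2$. A lower bound shows that this term is optimal, including its constant, even with unlimited memory and communication.

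## I. Introduction

Agents that observe a common source can learn about it faster by pooling their data. In sensor networks and similar systems, the data arrive indefinitely, while the memory of an agent and the size of its messages are fixed. Some readings may also be faulty or planted by an attacker.

Yao and Sundaram [1] studied mean estimation in this setting, with a fraction $\eta<1/16$ of each agent's stream corrupted. Their first algorithm learns two trimming thresholds from $t_0$ samples and then runs in constant memory. Their main bound has the non-vanishing term
$$24\sigma\sqrt{4\eta+6\log(4/\delta)/t_0}\ >\ 48\sigma\sqrt\eta. \tag{1}$$
Their second algorithm removes the dependence on $t_0$ using memory linear in $t$, and its limiting bound is $\sigma/(2\sqrt\eta)$. They left open the case of a corruption budget shared by the whole network. The method was later applied to covariance estimation [2].

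When all samples are stored, the optimal order $\sigma\sqrt\eta$ is attained by trimmed means [3], [4] and by other estimators [5], [6]. In the sequential setting, [7] gives confidence sequences of width $28\sigma\sqrt\eta$ for known $\sigma$, $\eta\le1/7$, and i.i.d. corrupted data. The streaming algorithm of [8] attains the optimal order in high dimensions, again for i.i.d. corrupted data. Gossip algorithms for the trimmed mean of a static data set appear in [9].

The benchmark for the constant is $\sigma\beta(\eta)$, where
$$\beta(\eta)=\sqrt{\frac{2\eta}{1-2\eta}}.$$
This value is not new. It comes from the sharp inequality between means, variances and total variation [10], and the batch trimmed mean reaches it in the limit by [4, Prop. 3.3.2]. One can approximate that estimator with a quantile summary [11]. However, a rank error of $\gamma n$ among $n$ samples requires $\Omega(1/\gamma)$ stored values and acts like raising $\eta$ by $\gamma$. Keeping the error within $O(n^{-1/2})$ of the benchmark in this way takes memory of order $\sqrt n$.

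In this paper, we show that the benchmark can be met without approximating the trimmed mean. A coarse set of thresholds, fixed once, has the same worst-case bias as the exact quantiles. To our knowledge, this is the first guarantee of the minimax bias with memory independent of the stream length.

*Contributions.* First, we give an online algorithm with fixed thresholds that replaces (1) by $\sigma\beta(\eta)$ for all $\eta\le0.3$, with no initialization error (Theorem 1). In the range treated in [1], this is less than $1.52\sigma\sqrt\eta$. The algorithm extends to all $\eta<1/2$ with a loss that is exponentially small in the memory. Second, we give an algorithm with updated thresholds that attains $\sigma\beta(\eta)$ almost surely in the limit, in constant memory, for all $\eta<1/2$ (Theorem 2). Third, we extend both results to any connected network with a shared corruption budget, which settles the case left open in [1] (Theorems 3 and 4). Finally, we prove matching lower bounds (Theorem 5).

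## II. Problem Formulation

### A. Data and Corruption Model

Let $X$ be a real random variable with distribution function $F$, mean $\mu$ and variance $\sigma^2\in(0,\infty)$. None of these is known, and $F$ may have atoms. The clean samples $x_{i,t}$, for agents $i=1,\dots,m$ and times $t\ge1$, are i.i.d. copies of $X$.

Agent $i$ observes $\tilde x_{i,t}$ at time $t$. The observations are chosen by an adversary who knows the algorithm and all clean samples, including future ones. For a known $\eta\in(0,1/2)$, the only restriction is
$$|\{(i,s):s\le t,\ \tilde x_{i,s}\ne x_{i,s}\}|\le\eta mt\qquad\text{for all }t. \tag{2}$$
This includes the model of [1], where each agent has its own budget $\eta t$. It also allows $\lfloor\eta m\rfloor$ streams to be entirely corrupted.

We write $w=1-2\eta$, $\phi_{a,b}(x)=\min\{\max\{x,a\},b\}$, and $Q_v=\inf\{x:F(x)\ge v\}$. For $0<p<1$, the means of $X$ after one tail of mass $p$ is removed are
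$$\mu_p^-=\frac1{1-p}\int_0^{1-p}Q_v\,dv,\qquad \mu_p^+=\frac1{1-p}\int_p^1Q_v\,dv.$$
The function $\Psi(p)=\max\{\mu-\mu_p^-,\ \mu_p^+-\mu\}$ is nondecreasing.

### B. Network Model

The agents communicate over a known, connected, undirected graph $\mathcal G$, with $K\ge1$ rounds of messages per time step. As in [1], the agents follow the protocol and only their data are attacked. Memory and message size are counted in real numbers. Our algorithms store only observations, thresholds, counters and sums.

## III. Trimmed Mean Estimator on a Set of Thresholds

In this section, we define the estimator behind our first algorithm and state three lemmas about it. Let $\tilde x_1,\dots,\tilde x_n$ differ from i.i.d. samples $x_1,\dots,x_n$ in at most $\eta n$ places. Fix an integer $L$ with $1\le L<wn/2$, and set
$$k=\eta n+L,\qquad M(b)=\sum_{j=1}^n\min\{\tilde x_j,b\}.$$
For a nonempty finite set $\mathcal B$ of thresholds, or for $\mathcal B=\mathbb R$, define
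$$T(\mathcal B)=\frac{\max_{b\in\mathcal B}[M(b)-kb]-\max_{a\in\mathcal B}[M(a)-(n-k)a]}{n-2k}. \tag{3}$$

For $\mathcal B=\mathbb R$, the two maxima are attained at the $\lceil k\rceil$-th largest and the $\lceil k\rceil$-th smallest observation. Then (3) is the usual trimmed mean, written with the variational formula for tail means [12], and $k$ is essentially the trimming level of [4]. For finite $\mathcal B$, it needs one running sum per threshold.

Let $H$ index the $n-L$ largest clean samples. Define
$$p=\frac{2\eta n+L}{n-L},\qquad \Gamma(b)=\frac1{1-p}\Big(\frac1{n-L}\sum_{j\in H}\min\{x_j,b\}-pb\Big).$$
The function $\Gamma$ is concave, depends only on the clean samples, and satisfies $\Gamma(b)\le b$. The next lemma extends the comparison in [4, Prop. 3.3.2] to restricted thresholds. It shows that one good threshold controls the error on one side, however the others were chosen.

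**Lemma 1.** *For every $b\in\mathcal B$, $T(\mathcal B)\ge\Gamma(b)$. If $\mathcal B$ is finite, then $T(\mathcal B)\ge\min\mathcal B$. Negating the observations and the thresholds negates $T$.*

We measure the quality of a threshold by
$$R_p(b)=\mathbb E(X-b)_++p(b-\mu).$$

**Lemma 2.** *For each fixed $b$, with probability at least $1-2e^{-L}$,*
$$\Gamma(b)\ge\mu-\frac{R_p(b)+\frac73\sigma\sqrt{L/n}}{1-p}.$$

Both proofs are in the Appendix.

The function $R_p$ is convex and tends to infinity in both directions. It is minimized at $Q_{1-p}$, where it equals $(1-p)(\mu-\mu_p^-)$. Scarf's inequality [13] bounds this minimum by $\sigma\sqrt{p(1-p)}$. Our key observation is that the same bound holds on a long interval. The proof applies Scarf's quadratic majorant to two thresholds at once.

**Lemma 3.** *Let $0<p<1$ and $c=\sigma/\sqrt{p(1-p)}$. The set*
$$I_p=\{b:R_p(b)\le\sigma\sqrt{p(1-p)}\}$$
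*is a compact interval of length at least $c/2$. It contains $Q_{1-p}$ and lies in $[\mu-pc,\infty)$. In particular, if $b'\le Q_{1-p}\le b''$ and $b''-b'\le c/2$, then $b'\in I_p$ or $b''\in I_p$.*

*Proof.* Let $\theta=\mu-pc$, so that $\mathbb E(X-\theta)^2=\sigma^2+p^2c^2=pc^2$. For $\lambda\in[0,1]$, put $b_1=\theta+\lambda c/2$ and $b_2=b_1+c/2$. Then $\lambda b_1+(1-\lambda)b_2=\theta+c/2$. With $y=x-\theta$,
$$\lambda(x-b_1)_++(1-\lambda)(x-b_2)_+=\max\Big\{0,\ \lambda y-\frac{\lambda^2c}2,\ y-\frac c2\Big\}\le\frac{y^2}{2c},$$
because each of the three lines is tangent to the parabola. Taking expectations gives
$$\lambda R_p(b_1)+(1-\lambda)R_p(b_2)\le\frac{pc}2+p\Big(\frac c2-pc\Big)=\sigma\sqrt{p(1-p)}.$$

The case $\lambda=1$ shows that $\theta+c/2\in I_p$. The general case shows that every closed interval of length $c/2$ containing $\theta+c/2$ has an endpoint in $I_p$. By convexity and growth of $R_p$, the set $I_p$ is a compact interval containing $Q_{1-p}$. If it were shorter than $c/2$, it would lie in the interior of one of these intervals, a contradiction. Finally, $R_p(b)\ge(1-p)(\mu-b)$ gives $b\ge\mu-pc$ on $I_p$. ∎

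Applying the lemma to $X$ and $-X$ also gives $\Psi(2\eta)\le\sigma\beta(\eta)$.

## IV. Online Robust Mean Estimation

In this section, one processor receives all $m$ observations of each time step. The case $m=1$ is that of an agent working alone.

### A. Fixed Trimming Thresholds

By Lemmas 1–3, it is enough to bracket the quantile $Q_{1-2\eta}$, and its counterpart in the lower tail, between thresholds at distance of order $\sigma/\sqrt{\eta w}$. The processor does not need to know which thresholds do this. Given $\delta\in(0,1)$, set
$$L=\lceil\log(14/\delta)\rceil,\qquad t_0=\Big\lceil\frac{160L}{\eta wm}\Big\rceil,\qquad n_0=mt_0,\qquad h=\lceil\eta n_0/8\rceil. \tag{4}$$
We build $\mathcal B$ from the first $n_0$ observations.

*If $\eta\le0.3$,* the upper pivots are the $jh$-th largest observations, for $1\le j\le29$ with $jh\le n_0$. The lower pivots are the corresponding smallest observations. In each of the two lists, divide every gap between consecutive pivots into 20 equal parts. Let $\mathcal B$ consist of the pivots and the division points, so that $|\mathcal B|\le1122$. In this case we set $\xi=0$.

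*If $\eta>0.3$,* choose a tolerance $\xi\in(0,1]$. Let $z$ be the sample median, taken as the midpoint of the two middle values when $n_0$ is even. Let $l$ and $r$ be the $\lceil n_0/4\rceil$-th smallest and largest observations. With $\rho=24/25$ and $J=\lceil25\log(40/(\xi w))\rceil$, set
$$\mathcal B=\{z\}\cup\{z-\rho^j(z-l),\ z+\rho^j(r-z):0\le j\le J\}.$$

**Algorithm 1: Fixed trimming thresholds.** At time $t$, formula (3) is used with $n=mt$.

1. For $t\le t_0$, keep the sum $S$ of the observations, the $29h$ largest and the $29h$ smallest (all of them if there are fewer). Once $mt\ge20L/w$, output $\hat\mu_t=T(\mathbb R)$.
2. At $t=t_0$, build $\mathcal B$, compute $M(b)$ for $b\in\mathcal B$, and discard the stored observations.
3. For $t>t_0$, add the new terms to each $M(b)$ and compute $T=T(\mathcal B)$. If $\eta\le0.3$, output $\hat\mu_t=T$. Otherwise, output the point nearest to $z$ in $[\,T-\xi(r-z)/20,\ T+\xi(z-l)/20\,]$.

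Step 1 is possible because $k\le29h$. For Step 2, note that
$$M(b)=S-\sum_j(\tilde x_j-b)_+=n_0b-\sum_j(b-\tilde x_j)_+.$$
For each $b\in\mathcal B$, one of these two sums involves only stored observations.

**Theorem 1.** *For each $t$ with $mt\ge20L/w$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$|\hat\mu_t-\mu|\le(1+\xi)\,\sigma\sqrt{\frac{2\eta}{1-2\eta}}+\frac{4\sigma}{1-2\eta}\sqrt{\frac L{mt}}, \tag{5}$$
*where $\xi=0$ for $\eta\le0.3$. The start-up buffer holds $O(L/w+\eta m)$ numbers. After time $t_0$, the memory is $O(1)$ if $\eta\le0.3$, and $O(\log(1/(\xi w)))$ otherwise.*

The proof is in the Appendix. For $\eta>0.3$ and a horizon of $N$ samples, the choice $\xi=N^{-1/2}$ makes the extra bias smaller than the last term of (5) and uses $O(\log N)$ thresholds.

The same algorithm has a smaller bias when the tails of $X$ are light.

**Corollary 1.** *Let $\eta\le1/16$ and $mt\ge20L/w$. With probability at least $1-\delta$,*
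$$|\hat\mu_t-\mu|\le\Psi\Big(6\eta+\frac{2L}{mt}\Big)+3\sigma\sqrt{\frac L{mt}}.$$

To compare with [1], let $X$ be continuous, and let $E(\epsilon,X)$ be the larger of the integrals of $|X-\mu|$ over the two tails of mass $\epsilon/2$. The first term above is at most $2E(12\eta+4L/(mt),X)$. The corresponding term in [1, Thms. 1 and 3] is $3E(32\eta+48\log(4/\delta)/t_0,X)$.

### B. Updated Trimming Thresholds

Our second algorithm needs no buffer and no confidence level. It writes the trimmed mean as an integral of the empirical distribution function and evaluates different parts of the integral on different parts of the stream. The intervals still to be evaluated shrink, as in multi-pass selection [14]. Here there is only one pass, and the adversary may change the observed distribution between refinements.

Epoch $j$ consists of the times $(j-1)!<t\le j!$. Let $G_j$ be the empirical distribution function of its observations. Stage $s$ consists of the epochs $s^2,\dots,s^2+2s$. Put
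$$\epsilon_s=\eta+\frac2{s^2},\qquad g_s(v)=\phi_{0,1}\Big(\frac{v-\epsilon_s}{1-2\epsilon_s}\Big).$$

**Algorithm 2: Updated trimming thresholds.** The estimate is initially $0$. In every stage $s$ with $\epsilon_s<1/2$:

1. Set $A=0$ and declare the interval $[-s,s]$ active.
2. In each epoch $j$ of the stage, bisect every active interval. For each half $[a,b]$, compute $G_j(a)$, $G_j(b)$ and $\bar G=\frac1{b-a}\int_a^bG_j$.
3. At the end of the epoch, the half stays active if $\epsilon_s$ or $1-\epsilon_s$ lies in the open interval $(G_j(a),G_j(b))$. Otherwise, add $(b-a)g_s(\bar G)$ to $A$ and discard the half.
4. At the end of the stage, replace the estimate by $s-A$.

The integral $\int_a^bG_j$ is the average of $b-\phi_{a,b}(\tilde x)$ over the epoch, so each half needs three running sums. Since $G_j$ is monotone, each of the two levels keeps at most one half active. The memory is therefore an absolute constant.

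**Theorem 2.** *For every $\eta<1/2$, Algorithm 2 satisfies, almost surely,*
$$\mu^-_{2\eta}\le\liminf_{t\to\infty}\hat\mu_t\le\limsup_{t\to\infty}\hat\mu_t\le\mu^+_{2\eta}.$$
*In particular, $\limsup_{t}|\hat\mu_t-\mu|\le\Psi(2\eta)\le\sigma\beta(\eta)$.*

*Proof.* By (2), the corrupted fraction in epoch $j\ge2$ is at most $\eta j/(j-1)\le\eta+1/j$. The empirical distribution function of $N$ clean samples is within $\gamma$ of $F$ in supremum norm, except with probability $2e^{-2N\gamma^2}$ [15]. Take $\gamma=1/j$ and apply the Borel–Cantelli lemma. Almost surely, for all large $s$ and every epoch $j$ of stage $s$, we have $\sup|G_j-F|\le\epsilon_s$. Hence
$$g_s(F-\epsilon_s)\le g_s(G_j)\le g_s(F+\epsilon_s). \tag{6}$$

When $[a,b]$ is discarded, $g_s$ is affine on $[G_j(a),G_j(b)]$. The amount added to $A$ is thus exactly $\int_a^bg_s(G_j)$. The discarded intervals have disjoint interiors and cover $[-s,s]$, apart from at most two intervals of total length at most $2s4^{-s}$. By (6),
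$$s-\int_{-s}^sg_s(F+\epsilon_s)\ \le\ s-A\ \le\ s-\int_{-s}^sg_s(F-\epsilon_s)+2s4^{-s}.$$

The function $g_s(F+\epsilon_s)$ is the distribution function of $Q_U$ for $U$ uniform on $(0,1-2\epsilon_s)$. So the left side equals
$$\frac1{1-2\epsilon_s}\int_0^{1-2\epsilon_s}\phi_{-s,s}(Q_v)\,dv,$$
which tends to $\mu^-_{2\eta}$ by dominated convergence. Taking $U$ uniform on $(2\epsilon_s,1)$ shows in the same way that the right side tends to $\mu^+_{2\eta}$. ∎

The epochs grow quickly, so this result is only asymptotic. Algorithm 1 is the one with a finite-time guarantee.

## V. Distributed Robust Mean Estimation

Both algorithms depend on the data only through summaries that can be merged exactly. Sums are added, and two lists of extreme observations are merged and cut back to length $29h$. Trimming is applied to the merged summary, so it does not matter how the adversary divides its budget among the agents.

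Let $m\ge2$, and let $D$ be the radius of $\mathcal G$. Fix a breadth-first spanning tree of depth $D$ and put $\Delta=\lceil2D/K\rceil$. In a *sweep*, the agents take a snapshot of their summaries, the snapshots are merged up the tree, and the root's reply is passed down. This takes $2D$ rounds, which fit in $\Delta$ time steps.

**Algorithm 3: Distributed estimation at agent $i$.**

1. For $t\le t_0$, maintain the summary in Step 1 of Algorithm 1 for the local observations.
2. Take part in a sweep starting at each time $s\equiv t_0\pmod\Delta$. The root computes the output $\hat\mu_s$ of Algorithm 1. Every agent adopts it as its estimate $\hat\mu_{i,t}$ when the sweep ends.
3. In the sweep starting at $t_0$, the root also builds and broadcasts $\mathcal B$. It retains the sums $M(b)$ for the first $n_0$ observations.
4. Hold the observations received after $t_0$ until $\mathcal B$ arrives. Then replace them by the local sums $\sum_{s>t_0}\min\{\tilde x_{i,s},b\}$, $b\in\mathcal B$, and keep these up to date.

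The following is our main result.

**Theorem 3.** *Let $\eta<1/2$ and $K\ge1$, and assume only the shared budget (2). For each $t$ with $m(t-2\Delta)\ge20L/w$, all agents running Algorithm 3 hold the same estimate, and with probability at least $1-\delta$,*
$$|\hat\mu_{i,t}-\mu|\le(1+\xi)\,\sigma\sqrt{\frac{2\eta}{1-2\eta}}+\frac{4\sigma}{1-2\eta}\sqrt{\frac{\lceil\log(14/\delta)\rceil}{m(t-2\Delta)}}, \tag{7}$$
*where $\xi=0$ for $\eta\le0.3$. From time $t_0+\Delta$ on, memory and message size are $O(1)$ if $\eta\le0.3$, and $O(\log(1/(\xi w)))$ otherwise. Before that time, an additional $O(L/w+\eta m+\Delta)$ numbers suffice.*

*Proof.* A sweep starting at $s\le t_0$ gives the root the sum and the $29h$ largest and smallest of all observations up to time $s$. The thresholds reach every agent before the sweep at $t_0+\Delta$ starts, so each agent holds at most $\Delta$ observations while waiting. In every later sweep, the local sums and the retained sums add up to $M(b)$.

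The root therefore reproduces the output of Algorithm 1 on the pooled data at the starting time of each sweep. At the end of step $t$, the last completed sweep started at a deterministic time $s>t-2\Delta$. Theorem 1 at time $s$ gives (7). ∎

To distribute Algorithm 2, the agents run one sweep after each epoch. The root replies with the new active intervals and the current estimate. Observations from the first $\Delta$ steps of each epoch are ignored, and the first stage is taken late enough that every epoch is longer than $\Delta$.

**Theorem 4.** *For every $\eta<1/2$ and $K\ge1$, this protocol uses $O(1)$ memory and message size at all times. Almost surely, every agent satisfies*
$$\limsup_{t\to\infty}|\hat\mu_{i,t}-\mu|\le\Psi(2\eta)\le\sigma\beta(\eta).$$

*Proof.* Among the observations used in epoch $j$, the corrupted fraction is at most
$$\frac{\eta\,j!}{j!-(j-1)!-\Delta}=\eta+\frac{\eta+o(1)}j.$$
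This is at most $\eta+1/j$ for large $j$, so the proof of Theorem 2 applies. ∎

The topology enters (7) only through the delay $2\Delta$, and one round of communication per step suffices on every connected graph. At $\eta=0.02$, the level simulated in [1], the two limiting bounds of that paper exceed $6.78\sigma$ and $3.53\sigma$. Theorems 3 and 4 both give less than $0.205\sigma$.

## VI. Lower Bounds

We use the standard two-point argument. It needs an adjustment because (2) must hold at every time, which forces the earliest samples to be clean. The proof is in the Appendix.

**Theorem 5.** *Let $0<\eta'<\eta<1/2$ and $\kappa=w^2(1-\eta'/\eta)/e$. Consider any estimator, possibly randomized, that knows $\sigma$ and has access to all observations made so far.*

*(a) For some distribution with variance $\sigma^2$ and some adversary obeying (2), $\limsup_t|\hat\mu_t-\mu|\ge\sigma\beta(\eta')$ with probability at least $\kappa/2$.*

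*(b) For every $t\ge1$ and $\tau\ge0$, there are such a distribution and adversary for which, with probability at least $\kappa^2e^{-\tau}/2$,*
$$|\hat\mu_t-\mu|\ge\sigma\beta(\eta')+\frac{\sigma}{2(1-2\eta')}\sqrt{\frac\tau{mt}}.$$

Since $\eta'$ can be arbitrarily close to $\eta$, part (a) shows that the constant $\beta(\eta)$ in Theorems 2 and 4 cannot be lowered.

In part (b), take $\eta'=(1-\delta^{1/8})\eta$ and $\tau=\frac12\log(1/\delta)$. If $\delta^{1/4}<w^4/(2e^2)$, then $1-2\eta'\le2w$, and with probability greater than $\delta$ the error is at least
$$\sigma\beta\big((1-\delta^{1/8})\eta\big)+\frac{\sigma}{6(1-2\eta)}\sqrt{\frac{\log(1/\delta)}{mt}}.$$
Thus $\sigma\beta(\eta)$ is the smallest bias that can be guaranteed at every confidence level. The second term matches that of (5) up to an absolute constant, including the factor $1/(1-2\eta)$.

## VII. Conclusions and Future Work

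We showed that constant memory and local communication suffice to attain the minimax bias in robust mean estimation, even when some agents see only corrupted data. For $\eta\le0.3$, this holds in finite time with a sampling term of order $(mt)^{-1/2}$.

For $0.3<\eta<1/2$, constant memory gives either the exact bias in the limit or the finite-time rate with a factor $1+\xi$. We do not know whether the exact bias and that rate can be obtained together in this range. We have not optimized the constant 4 in (7), the start-up period, or the number of thresholds. Removing the start-up buffer and treating vector-valued data are further directions.

## Appendix

We use three standard inequalities [16]. Let $N$ be binomial with $n$ trials, and let $0<\gamma\le1$.

- *Chernoff.* If $\mathbb EN\le a$, then $\mathbb P(N\ge(1+\gamma)a)\le e^{-\gamma^2a/3}$. If $\mathbb EN\ge a$, then $\mathbb P(N\le(1-\gamma)a)\le e^{-\gamma^2a/2}$.
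- *Hoeffding.* $\mathbb P(N\le\mathbb EN-\gamma n)\le e^{-2\gamma^2n}$.
- *Bernstein.* If $Z_1,\dots,Z_n$ are i.i.d. with $Z_j\ge-\Lambda$ and $\mathbb EZ_j^2\le\sigma^2$, then with probability at least $1-e^{-L}$ their average is at least $\mathbb EZ_1-\sigma\sqrt{2L/n}-\Lambda L/(3n)$.

### A. Proof of Lemma 1

Let $a$ attain the second maximum in (3). Using $a$ in the first maximum gives $T\ge a$, and hence $T\ge\min\mathcal B$ for finite $\mathcal B$. If $b\le a$, then $T\ge b\ge\Gamma(b)$.

Now let $b>a$. Since $\min\{x,b\}-\min\{x,a\}=\phi_{a,b}(x)-a$,
$$(n-2k)T\ge\sum_j\phi_{a,b}(\tilde x_j)-k(a+b)\ge\sum_j\phi_{a,b}(x_j)-\eta n(b-a)-k(a+b).$$
Bound $\phi_{a,b}(x_j)$ below by $\min\{x_j,b\}$ for $j\in H$, and by $a$ for the other $L$ indices. The coefficient of $a$ becomes $L+\eta n-k=0$, so
$$(n-2k)T\ge\sum_{j\in H}\min\{x_j,b\}-(2\eta n+L)b.$$
As $n-2k=(n-L)(1-p)$, this is $T\ge\Gamma(b)$.

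Finally, $\sum_j\min\{-\tilde x_j,-b\}=M(b)-nb-\sum_j\tilde x_j$. Negation therefore exchanges the two maxima in (3), up to a common additive term. ∎

### B. Proof of Lemma 2

Let $y_j=\min\{x_j,b\}$ and $\nu=\mathbb Ey_1$. Then $\operatorname{Var}(y_1)\le\sigma^2$. Put $\Lambda=e\sigma\sqrt{n/L}$ and $Z_j=\max\{y_j-\nu,-\Lambda\}$, so that $\mathbb EZ_j\ge0$ and $\mathbb EZ_j^2\le\sigma^2$.

By Chebyshev's inequality, the probability that $y_j-\nu<-\Lambda$ for at least $L$ indices is at most
$$\binom nL\Big(\frac L{e^2n}\Big)^L\le e^{-L}.$$
Outside this event, $Z_j=y_j-\nu$ for all $j\in H$. These are the $n-L$ largest of the $Z_j$, so their average is at least the average of all the $Z_j$. By Bernstein's inequality, outside a further event of probability $e^{-L}$,
$$\frac1{n-L}\sum_{j\in H}y_j\ge\nu-\Big(\sqrt2+\frac e3\Big)\sigma\sqrt{\frac Ln}\ge\nu-\frac73\sigma\sqrt{\frac Ln}.$$
The identity $\nu-pb=(1-p)\mu-R_p(b)$ completes the proof. ∎

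### C. Proof of Theorem 1

The memory bounds follow from (4) and the size of $\mathcal B$. Put $n=mt$, $u=L/n\le w/20$ and $\beta=\beta(\eta)$. Then
$$p=\frac{2\eta+u}{1-u}\ge2\eta,\qquad 1-p=\frac{w-2u}{1-u}\ge w-2u\ge0.9w.$$
Let $\varepsilon=\sigma\beta+4\sigma\sqrt u/w$. The algorithm commutes with negation, by Lemma 1 and the symmetry of its construction. Since $14e^{-L}\le\delta$, it suffices to prove
$$\hat\mu_t\ge\mu-\varepsilon-\xi\sigma\beta \tag{8}$$
outside an event of probability $7e^{-L}$. All exceptional events below depend only on the clean samples.

*Step 1: a numerical bound.* Let $V=\sqrt w(\sqrt{2\eta}+\sqrt u)/(w-2u)$. Using $u\le w/20$, and then the Cauchy–Schwarz inequality with $2\eta+w=1$,
$$V-\beta=\frac{2u\sqrt{2\eta/w}+\sqrt{wu}}{w-2u}\le\frac{\sqrt u\,(\sqrt{2\eta/5}+\sqrt w)}{0.9w}\le\frac{\sqrt{6/5}\,\sqrt u}{0.9w}.$$
Since $(\sqrt{6/5}+7/3)/0.9<4$, Lemma 2 gives, for every fixed $b$,
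$$\frac{R_p(b)}{1-p}\le\sigma V\quad\Longrightarrow\quad\mathbb P\big(\Gamma(b)<\mu-\varepsilon\big)\le2e^{-L}. \tag{9}$$

*Step 2: times $t\le t_0$.* Take $b=Q_{1-p}$. By Lemma 3,
$$\frac{R_p(b)}{1-p}\le\sigma\sqrt{\frac{2\eta+u}{w-2u}}\le\sigma V.$$
Lemma 1 with $\mathcal B=\mathbb R$ and (9) give (8).

*Step 3: all good thresholds at once.* From now on $t>t_0$, so $u\le2\eta$. Put
$$I=I_{2\eta},\qquad q=Q_{1-2\eta},\qquad c=\frac\sigma{\sqrt{2\eta w}}.$$
Note that $\sigma\beta=2\eta c$. For $b\in I$ we have $R_p(b)\le\frac p{2\eta}R_{2\eta}(b)$, and hence
$$\frac{R_p(b)}{1-p}\le\sigma\,\frac{2\eta+u}{w-2u}\sqrt{\frac w{2\eta}}\le\sigma V.$$
Apply (9) to the two endpoints of $I$, which are deterministic. By concavity of $\Gamma$, outside an event of probability $4e^{-L}$,
$$\Gamma(b)\ge\mu-\varepsilon\qquad\text{for all }b\in I. \tag{10}$$
By Lemma 1, we then have $T\ge\mu-\varepsilon$ whenever $\mathcal B$ meets $I$. This remains true when the adversary makes $\mathcal B$ depend on future samples.

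*Step 4: the case $\eta\le0.3$.* Let $\Lambda=\sigma\sqrt{12/\eta}$, $S_1=[q,\mu+\Lambda]$ and $S_2=[\mu-\Lambda,q]$. By Chebyshev's inequality,
$$\mathbb P(X\in S_1)\ge2\eta-\frac\eta{12},\qquad\mathbb P(X\in S_2)\ge w-\frac\eta{12}.$$
Both are at least $5\eta/4$, because $w\ge4\eta/3$. Also, $\mathbb P(X>q)\le2\eta$.

Consider the first $n_0$ clean samples. Each of $S_1$ and $S_2$ contains at least $9\eta n_0/8$ of them, and at most $5\eta n_0/2$ of them exceed $q$. By the Chernoff bounds, each of these three statements fails with probability at most $e^{-\eta n_0/160}\le e^{-L}$.

At most $\eta n_0$ of these samples are corrupted. So each of $S_1$ and $S_2$ contains at least $h$ observations, and at most $7\eta n_0/2\le28h$ observations exceed $q$.

Rank the observations from the top. Those in $S_1$ occupy consecutive ranks and are preceded only by observations exceeding $q$. The first $h$ of these ranks are therefore at most $29h$, and one of them is a multiple of $h$. Thus $S_1$ contains an upper pivot. The same argument applies to $S_2$.

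It follows that $q$ is a pivot or lies between two consecutive upper pivots in $[\mu-\Lambda,\mu+\Lambda]$. Hence $q$ is bracketed by thresholds at distance at most
$$\frac{2\Lambda}{20}=\sigma\sqrt{\frac{0.12}\eta}\le\sigma\sqrt{\frac1{8\eta}}\le\frac c2.$$
By Lemma 3, $\mathcal B$ meets $I$. This proves (8), with total failure probability at most $7e^{-L}$.

*Step 5: the case $\eta>0.3$.* Here $w<0.4$, $wn_0\ge320L$, $n_0\ge1280L$ and $\rho^J\le\xi w/40$. By Chebyshev's inequality, $\mathbb P(|X-\mu|>6c)\le w/32$. Among the first $n_0$ clean samples:

- at most $wn_0/16$ lie outside $[\mu-6c,\mu+6c]$, except with probability $e^{-wn_0/96}\le e^{-L}$;
- at least $(2\eta-1/40)n_0$ lie in $[q,\infty)$, except with probability $e^{-n_0/800}\le e^{-L}$.

Assume both statements and (10). Since $\eta+w/16<1/2$, we have $|z-\mu|\le6c$. Since $\eta-1/40>1/4$, we have $r\ge q$.

Suppose first that $z<q$. Then at most $n_0/2$ observations lie in $[q,\infty)$. The adversary has therefore moved at least $(2\eta-21/40)n_0$ samples out of this set. It has at most $(21/40-\eta)n_0<9n_0/40$ corruptions left to place inside it.

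At least $n_0/4$ observations lie in $[r,\infty)\subseteq[q,\infty)$. More than $n_0/40>wn_0/16$ of them are thus clean, which forces $r\le\mu+6c$. So $r-z\le12c$, and consecutive thresholds in $[z,r]$ are at most $12c/25<c/2$ apart. As $q\in[z,r]$, Lemma 3 shows that $\mathcal B$ meets $I$. Therefore
$$\hat\mu_t\ge T-\frac{\xi(r-z)}{20}\ge\mu-\varepsilon-0.6\,\xi c\ge\mu-\varepsilon-\xi\sigma\beta.$$

Suppose now that $z\ge q$, and put $d=z-l$. The output satisfies $\hat\mu_t\ge\min\{z,\ T+\xi d/20\}$. By Lemma 3, $z\ge q\ge\mu-2\eta c\ge\mu-\varepsilon$, and so $z-q\le7c$. It remains to show that $T+\xi d/20\ge\mu-\varepsilon$. There are three cases.

- If $q\le l$, then $T\ge\min\mathcal B=l\ge q\ge\mu-\varepsilon$.
- If $l<q\le z-\rho^Jd$, then $q\in[z-\rho^jd,\ z-\rho^{j+1}d]$ for some $j<J$. This interval has length $\rho^{j+1}d/24\le(z-q)/24<c/2$. So $\mathcal B$ meets $I$, and $T\ge\mu-\varepsilon$.
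- If $q>z-\rho^Jd$, use the threshold $z$. The slopes of $\Gamma$ are at least $-1/(1-p)$, and $q\in I$. Hence
$$T\ge\Gamma(z)\ge\Gamma(q)-\frac{\rho^Jd}{0.9w}\ge\mu-\varepsilon-\frac{\xi d}{36}.$$

This proves (8), with total failure probability at most $6e^{-L}$. ∎

### D. Proof of Corollary 1

We keep the notation above and again treat only the lower bound on $\hat\mu_t$. The quantity
$$\frac{R_p(b)}{1-p}=\mu-b+\frac{\mathbb E(b-X)_+}{1-p}$$
is nondecreasing in $p$. At $b=Q_{1-v}$ with $v\ge p$, it is therefore at most $\mu-\mu_v^-\le\Psi(v)$. Since $w\ge7/8$, we also have $7/(3(1-p))\le3$. By Lemma 2, for each fixed $v\in[p,1)$,
$$\Gamma(Q_{1-v})\ge\mu-\Psi(v)-3\sigma\sqrt u \tag{11}$$
outside an event of probability $2e^{-L}$.

For $t\le t_0$, take $v=p\le6\eta+2u$ and apply Lemma 1.

For $t>t_0$, we have $u\le\eta/160$, so $p\le2.1\eta$. Among the first $n_0$ clean samples, at most $2.6\eta n_0$ exceed $Q_{1-2.1\eta}$, and at least $5\eta n_0$ lie in $[Q_{1-6\eta},\infty)$. By the Chernoff bounds, each statement fails with probability at most $e^{-\eta n_0/26}\le e^{-L}$. After corruption, the two counts are at most $3.6\eta n_0$ and at least $4\eta n_0$.

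Since $3.6\eta n_0<29h\le4\eta n_0$, the upper pivot of rank $29h$ lies in $[Q_{1-6\eta},Q_{1-2.1\eta}]$. Apply (11) at both endpoints of this interval, and then use the concavity of $\Gamma$ and Lemma 1. The total failure probability for the two sides is at most $12e^{-L}\le\delta$. ∎

### E. Proof of Theorem 5

Index the samples by $j=1,2,\dots$, in order of time and then of agent. For $p\in(0,1)$, let $Z_j$ be i.i.d. Bernoulli$(p)$ variables, with joint law $\mathbb P_p$. Put $S_j=Z_1+\dots+Z_j$ and $c=\sigma/\sqrt{p(1-p)}$.

Consider the two models $x_j=cZ_j$ and $x_j=-cZ_j$. Both have variance $\sigma^2$. Their means are $\pm\sigma v$, where $v=\sqrt{p/(1-p)}$.

In either model, the adversary changes signs so that the nonzero observations are $c,-c,c,\dots$. It stops for good if this would require more than $\eta j$ changes among the first $j$ samples, so (2) always holds. On the event
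$$A_n=\{\lceil S_j/2\rceil\le\eta j\text{ for all }j\le n\},$$
the first $n$ observations are the same in both models. Give the estimator the same random seed in both. On $A_{mt}$, its error at time $t$ is at least $\sigma v$ in one of the two models. Hence one of the models has this error with probability at least $\mathbb P_p(A_{mt})/2$. The same reasoning applies to the limit superior of the error on $A_\infty$.

*Part (a).* Let $p_0=2\eta'$ and $j_0=\lceil1/(2\eta)\rceil$. Suppose that $Z_1=\dots=Z_{j_0}=0$ and that every running average of $Z_{j_0+1},Z_{j_0+2},\dots$ is at most $2\eta$. Then, for $j>j_0$,
$$\lceil S_j/2\rceil\le\eta(j-j_0)+\tfrac12\le\eta j,$$
so $A_\infty$ holds.

Under $\mathbb P_{p_0}$, the first condition has probability at least $w^{1/(2\eta)+1}\ge w^2/e$. Running averages form a nonnegative reverse martingale with mean $2\eta'$. By Doob's maximal inequality, the second condition has probability at least $1-\eta'/\eta$. The two conditions are independent, so $\mathbb P_{p_0}(A_\infty)\ge\kappa$. Taking $p=p_0$ proves (a).

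*Part (b).* Put $n=mt$ and $v_0=\beta(\eta')$. Choose $p=v^2/(1+v^2)$ with
$$v=v_0+\frac{\sqrt{\tau/n}}{2(1-p_0)}.$$
Since $1+v_0^2=1/(1-p_0)$,
$$\frac{p-p_0}{\sqrt{p(1-p)}}=\frac{v^2-v_0^2}{v(1+v_0^2)}\le2(v-v_0)(1-p_0)=\sqrt{\tau/n}.$$
The Cauchy–Schwarz inequality, applied to the likelihood ratio of $Z_1,\dots,Z_n$, gives
$$\kappa^2\le\mathbb P_{p_0}(A_n)^2\le\mathbb P_p(A_n)\Big(1+\frac{(p-p_0)^2}{p(1-p)}\Big)^n\le e^\tau\,\mathbb P_p(A_n).$$
So in one of the two models the error is at least $\sigma v$ with probability at least $\kappa^2e^{-\tau}/2$. ∎
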